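# The Price of Privacy in Fully Decentralized Multi-agent Reinforcement Learning with Personalized Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a networked Markov decision process, each of $N$ agents chooses its own action and collects its own private reward, while a common state with $S$ values responds to the joint action. We determine how close the team can come to the centralized optimum over all joint actions when an eavesdropper sees every message and every state. This entire record must be $\epsilon$-differentially private in each agent's whole reward function, and the agents have no secure channels or shared keys. For fixed $S$ and discount factor, and $\epsilon\le1$, the minimax loss is**

$$\Theta\Big(\min\Big\{1,\ \frac1{\epsilon\sqrt N}+(N\epsilon)^{-2/(D+2)}\Big\}\Big),\qquad D=\Big\lfloor\frac{S-1}2\Big\rfloor .$$

**The upper bound holds for every transition kernel and does not depend on the action sets. The $N^{-1/2}$ rate of private consensus is therefore correct up to six states and fails from seven on. The number of agents needed can be exponential in $S$, whereas polynomially many suffice with secure links. We also show that the loss need not vanish if the agents coordinate by messages alone, or if privacy from a single teammate is required.**

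***Index Terms*—Multi-agent Reinforcement Learning, Differential Privacy, Networked Systems, Minimax Rates**

## I. Introduction

Decentralized training with decentralized execution (DTDE) is a natural form of multi-agent reinforcement learning (MARL) for social systems. Households or vehicles act on a shared environment, value the outcomes differently, and coordinate over a network. Their messages can expose their preferences, and so can their effect on the environment.

Qiao, Zhang, Zhang, Xiao and Chen [1] studied differential privacy (DP) in this setting. In their model the state is globally observable, each reward depends on the state and the agent's own action, and transitions depend on the joint action. They protect *QD*-learning [2] from an outside eavesdropper by adding geometrically decaying Laplace noise to the transmitted Q-values.

Their analysis leaves the underlying trade-off open in two respects. The privacy guarantee covers one transmission, and its parameter grows exponentially with time. Also, the benchmark assigns the same action to all agents. This can forfeit half of the attainable reward, for example when half of the households prefer to save and half prefer to spend.

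We ask for privacy of the whole record and compare with the best joint action. It is not evident that the loss can then tend to zero. The optimal joint action may encode a private bit of every agent, and the kernel may punish a single miscoordinated agent.

Our starting point is a dichotomy. At each state, the kernel splits the agents who influence it into blocks. Within a block, agents can communicate secretly through the transitions. Different blocks move the next-state distribution in orthogonal directions, so they share only $S-1$ dimensions. The largest block can respond to the others, but each of the others must describe a concave function of at most $\lfloor(S-1)/2\rfloor$ variables in public. That description determines the exponent.

The paper makes three contributions.

1) We give an $\epsilon$-private algorithm whose loss tends to zero uniformly over all kernels with $S$ states. For almost every kernel the loss is $O(1/(N\epsilon))$.
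2) We prove matching lower bounds for all interactive algorithms, with no logarithmic gap (Theorem VII.1).
3) We show that two natural strengthenings of the privacy requirement force constant loss, already with two states and two actions (Theorem VI.3).

These results are information-theoretic. Training ends almost surely, but we do not bound its length or computation.

*Notation:* We write $[M]=\{1,\dots,M\}$, $H=1/(1-\gamma)$ and $D=\lfloor(S-1)/2\rfloor$. Products of vectors are entrywise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. $\mathrm{Lap}(\iota)$ is centered Laplace noise of scale $\iota$. Entropy $\mathrm{Ent}$ and information $I$ are in nats. Constants $C$ depend only on $S$ and $\gamma$. Throughout, $N,S\ge2$ and $0<\epsilon\le1$.

## II. Related Works

### A. Networked DTDE MARL

Consensus-based learning from local rewards goes back to [2] and to the networked actor-critic method of [3]. Besides [1], private communication between agents is studied in [4], [5]. Benvenuti et al. [6] use the same team reward as we do. They assume product dynamics and an aggregator, protect one reward entry, and plan with perturbed rewards. Private episodic RL [7] protects users who each supply one episode. To our knowledge, no earlier work obtains vanishing loss against the joint optimum for arbitrary kernels while protecting whole reward functions.

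### B. Differential Privacy

Private averaging over public channels has error of order $1/(\epsilon\sqrt N)$ [8], [9], and our Theorem VI.1 is a version of this known barrier. Individual actions can be coordinated privately in structured problems, such as separable convex programs with few coupling constraints [10], [11]. Our kernels need no such structure.

We use several established tools. The upper bound uses the exponential mechanism [12], the metric entropy of convex functions [13], and multiterminal key agreement [14]. Extracting secrecy from a channel with several inputs and a public output is an idea from cryptography and information theory [15], [16]. The lower bound follows McGregor et al. [17] in passing from DP to information cost through encoded inputs (see also [18]). It then uses the set-disjointness argument of [19]. What is new is the reduction of arbitrary team control to low-dimensional concave summaries, and the environments showing that this reduction is optimal.

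## III. Preliminaries

### A. Networked Markov Decision Process

**Definition 1.** *A networked MDP has $S$ states, finite action sets $\mathcal A^1,\dots,\mathcal A^N$, a kernel $P(s'|s,\mathbf a)$, a discount $\gamma\in(0,1)$ and a connected communication graph. When agent $i$ plays $a_i$ in state $s$, it alone receives an independent sample from a distribution $R_i(s,a_i)$ on $[0,1]$, with mean $r_i(s,a_i)$. The team reward is $\bar r(s,\mathbf a)=\frac1N\sum_ir_i(s,a_i)$.*

Agents have independent private coins. Each observes the states, the messages, and its own actions and rewards. The eavesdropper taps every link and messages can be relayed, so we treat all messages as broadcasts.

In *training*, which ends almost surely, agents exchange arbitrary messages and make trials. In a trial they publicly select a state, act, and observe the next state. *Execution* starts from a public state $s_0$ and runs forever. If $V^*$ is the optimal value of a centralized controller that knows all rewards, the *loss* is

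$$\max_{s_0}\Big\{V^*(s_0)-\mathbb E\sum_{t\ge0}\gamma^t\bar r(s_t,\mathbf a_t)\Big\}.$$

We take $P$ to be public. Corollary VII.4 treats unknown $P$.

### B. Differential Privacy

The *record* $W$ consists of all messages and all states in both phases.

**Definition 2** ([20])**.** *An algorithm is $(\epsilon,\delta)$-private if*

$$\mathbb P_R(W\in O)\le e^\epsilon\,\mathbb P_{R'}(W\in O)+\delta$$

*for every event $O$ and all reward profiles $R,R'$ that differ, arbitrarily, for one agent only. It is $\epsilon$-private if $\delta=0$.*

Let $\mathcal L(P,\epsilon)$ be the infimum over $\epsilon$-private algorithms of the worst loss over reward profiles. Let $\mathcal L^*(N,S,\epsilon)$ be its supremum over action sets and kernels.

Put $\epsilon_0=\epsilon/(6S)$. Suppose that one agent can change a score $g:Y\to\mathbb R$ by at most $1/N$ in sup norm. The exponential mechanism $\mathrm{EM}(g)$ samples from $Y$ with density proportional to $e^{\theta g}$, where $\theta=N\epsilon_0/2$. It is $\epsilon_0$-private [12]. The following bounds are standard; for the second, compare [21].

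**Lemma 1.** *The expected shortfall $\max g-\mathbb Eg(\mathrm{EM}(g))$ is at most $\theta^{-1}\ln|Y|$ if $Y$ is finite. It is at most $d/\theta$ if $Y$ is a $d$-dimensional convex body and $g$ is continuous and concave.*

*Proof.* In the finite case, $\theta\,\mathbb Eg$ plus the entropy of the sample equals $\ln\sum e^{\theta g}\ge\theta\max g$. In the convex case, translate so that $\max g=g(0)=0$. By concavity, $\theta^d\int_Ye^{\theta g}=\int_{\theta Y}e^{\theta g(x/\theta)}dx$ is nondecreasing in $\theta$. Its logarithmic derivative is $d/\theta+\mathbb Eg$. □

## IV. Differentially Private Block Value Iteration

Fix a state $s$. Let $p_s$ be the next-state law under uniformly random actions, and index vectors by its support. Consider the partitions of the agents for which every function $P(s'|s,\cdot)$ is a product over the parts. Choose one with the most parts. After normalization,

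$$P(\cdot|s,\mathbf a)=p_s\prod_Bf_B(a_B),\tag{1}$$

where the nonnegative vectors $f_B(a_B)$ average to $\mathbf 1$ over $a_B$. Let $K_B$ be their convex hull and $d_B$ its dimension.

Agents in parts with $d_B=0$ have no influence at $s$, and we call them *free* at $s$. The other parts are *blocks*, each with a fixed member as *leader*. One block $B_0$ of largest dimension is *major*, and the rest are *minor*. All these objects depend on $s$. Let $N_P$ be the largest number of free agents at a state. Let $D_P$ be the largest dimension of a minor block, or zero if there is none.

**Lemma 2 (Dimension count).** *At every state, $\sum_Bd_B\le S-1$. Hence there are fewer than $S$ blocks, and $D_P\le D$.*

*Proof.* Use the inner product of $L^2(p_s)$. Sum (1) over next states and average over the actions outside $B$, or outside $B\cup B'$. For distinct parts this gives

$$\langle f_B(a_B),\mathbf 1\rangle=1,\qquad\langle f_B(a_B),f_{B'}(a_{B'})\rangle=1 .$$

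The spaces $\mathrm{span}\{f_B(a_B)-\mathbf 1\}$ are thus orthogonal to each other and to $\mathbf 1$. Their dimensions are $d_B$, because $\mathbf 1\in K_B$. □

**Lemma 3 (Hidden links).** *Fix a finite message set and $\beta\in(0,1)$. Using trials and public messages, any member of a block can send a message to any other member so that:*

1) *the procedure ends almost surely, and the law of its record depends on neither the message nor the rewards;*
2) *given the message and the record, decoding fails with probability at most $\beta$.*

The proof is in Appendix IX.

By John's theorem [22], there are affine coordinates in which $K_B\subset\mathbb R^{d_B}$ contains the unit ball and lies in the concentric ball of radius $d_B$. All distances below use these coordinates. Define

$$U_B(y)=\max\Big\{\mathbb E_\sigma\frac1N\sum_{i\in B}r_i(s,a_i):\ \mathbb E_\sigma f_B(a_B)=y\Big\},$$

$$u_B(z)=\max_{y\in K_B}\{U_B(y)-H\|y-z\|\},\qquad z\in[-S,S]^{d_B},$$

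where $\sigma$ ranges over distributions of the block's joint action. The function $U_B$ is concave and piecewise affine. The function $u_B$ is concave, $H$-Lipschitz and bounded by $C$. One agent changes either by at most $1/N$, since the constraint on $\sigma$ does not involve rewards.

Write $P_s(y)=p_s\prod_By_B$ for $y\in\prod_BK_B$, and $c_s=\frac1N\sum_{i\text{ free}}\max_ar_i(s,a)$. Let $\mathcal T$ be the centralized Bellman operator.

**Lemma 4.** *For $V\in[0,H]^S$, the function $\gamma P_s(y)V$ is $H$-Lipschitz in each $y_B$. Moreover,*

$$(\mathcal TV)(s)=c_s+\max_{y,z}\Big\{U_{B_0}(y)+\sum_{B\text{ minor}}u_B(z_B)+\gamma P_s(y,z)V\Big\},\tag{2}$$

*where $y\in K_{B_0}$ and $z_B\in K_B$.*

*Proof.* If the blocks independently play mixtures under which $f_B$ has mean $y_B$, the next state has law $P_s(y)$. So $\gamma P_s(y)V$ is affine in $y_B$ with values in $[0,H]$ on the unit ball, which gives the Lipschitz bound.

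Mixing cannot beat the best joint action, so (2) holds with $U_B$ in place of $u_B$. Since $u_B\ge U_B$ on $K_B$, substituting $u_B$ cannot lower the maximum. It cannot raise it either: move each $z_B$ to the maximizer defining $u_B(z_B)$ and apply the Lipschitz bound. □

Assume $N\epsilon\ge1$, and set

$$\alpha=(N\epsilon)^{-2/(D_P+2)},\qquad\rho=\alpha+\frac{\sqrt{N_P}}{N\epsilon}.$$

Bronshtein's theorem [13] states that uniformly bounded, uniformly Lipschitz convex functions on a $d$-dimensional cube have a sup-norm $\alpha$-net of logarithmic size $O(\alpha^{-d/2})$. For each minor block, fix such a net $\mathcal F_B$ for the possible functions $u_B$. Let $Z_s$ be a product of minimal $\alpha$-nets of the minor bodies $K_B$; it is a single point if there are none. Then

$$\ln|\mathcal F_B|,\ \ln|Z_s|\ \le\ C\alpha^{-D_P/2}=CN\epsilon\alpha.\tag{3}$$

Given published approximations $\hat u_B$, the major leader can compute

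$$\Phi_s(V,z)=\max_{y\in K_{B_0}}\{U_{B_0}(y)+\gamma P_s(y,z)V\}+\sum_{B\text{ minor}}\hat u_B(z_B).$$

Choose $n$ with $\gamma^n\le1/N$ and any $T\ge n$. As in [1], the noise decays geometrically:

$$q=\frac{1+\gamma}2,\qquad\iota_t=\frac{q^{t-n}}{N\epsilon_0(1-q)},\qquad t=1,\dots,n.$$

**Algorithm 1: DP Block Value Iteration.** Each line is carried out for every state $s$.

1. Following a fixed public schedule of trials, each agent estimates its mean rewards and rounds them to multiples of $1/N$ in $[0,1]$.
2. Block members send their tables for $s$ to their leader over hidden links. From here on, $r_i(s,\cdot)$ means the table held by the leader, or by $i$ if it is free.
3. Each free agent publishes $\max_ar_i(s,a)+\mathrm{Lap}(1/\epsilon_0)$. Let $\hat c_s$ be the sum of these values divided by $N$.
4. Each minor leader publishes $\hat u_B=\mathrm{EM}(-\|\cdot-u_B\|_\infty)\in\mathcal F_B$.
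5. Set $V_0=0$. In round $t=1,\dots,n$, each major leader publishes $\max_{z\in Z_s}\Phi_s(V_{t-1},z)+\mathrm{Lap}(\iota_t)$. Everyone adds $\hat c_s$ and clips to $[0,H]$ to obtain $V_t(s)$.
6. The major leader publishes $z=\mathrm{EM}(\Phi_s(V_n,\cdot))\in Z_s$, and then $y_{B_0}=\mathrm{EM}(U_{B_0}(\cdot)+\gamma P_s(\cdot,z)V_n)\in K_{B_0}$.
7. Each minor leader publishes $y_B=\mathrm{EM}(U_B(\cdot)-H\|\cdot-z_B\|)\in K_B$.
8. Each leader finds a mixture $\sigma_B$ attaining $U_B(y_B)$. It draws $T$ independent joint actions from $(1-\frac1N)\sigma_B+\frac1N\mathrm{Unif}$ and sends each member its own list over a hidden link.
9. At execution time $t<T$, block members play entry $t$ of their list for the current state, and free agents play their best action. From time $T$ on, everyone plays uniformly.

At a state without blocks, $\Phi_s=\gamma p_sV$ is public, any agent performs line 5, and lines 6–8 are skipped.

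We choose the schedule and links so that, with probability at least $1-1/N$, all tables after line 2 are within $2/N$ of the true means. The error probabilities in line 8 are chosen to sum to at most

$$\min\{1/N,\ \epsilon\lambda^T/8\},\qquad\lambda=N^{-S}\min\{p_s(s'):p_s(s')>0\}.\tag{4}$$

**Remark 1.** *The mixture $\sigma_B$ may depend strongly on every member's rewards. Its effect on the state, however, is exactly the published point $y_B$. This is why $T$ can be arbitrarily large at no cost in privacy or accuracy.*

## V. Theoretical Results

### A. Convergence Analysis

Condition on the tables after line 2. Let $\mathcal T$ be their Bellman operator and $\tilde V$ its fixed point.

**Theorem V.1.** $\mathbb E\|V_n-\tilde V\|_\infty\le C\rho$.

*Proof.* Put

$$E=\max_s\Big\{|\hat c_s-c_s|+\sum_{B\text{ minor}}\big(\|\hat u_B-u_B\|_\infty+2H\alpha\big)\Big\}.$$

We have $\mathbb E|\hat c_s-c_s|\le\sqrt{2N_P}/(N\epsilon_0)$. Lemma 1 and (3) give $\mathbb E\|\hat u_B-u_B\|_\infty\le C\alpha$. Thus $\mathbb EE\le C\rho$.

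The objective in (2) is $2H$-Lipschitz in each $z_B$. Hence, for all $V\in[0,H]^S$,

$$\Big|\hat c_s+\max_{z\in Z_s}\Phi_s(V,z)-(\mathcal TV)(s)\Big|\le E.\tag{5}$$

Since $\mathcal T$ is a $\gamma$-contraction and clipping does not increase the error,

$$\mathbb E\|V_t-\tilde V\|_\infty\le\gamma\,\mathbb E\|V_{t-1}-\tilde V\|_\infty+\mathbb EE+S\iota_t.$$

Iterating, and using $\gamma<q$ and $1/(N\epsilon)\le\alpha$, we obtain

$$\mathbb E\|V_n-\tilde V\|_\infty\le\frac HN+H\,\mathbb EE+\frac S{N\epsilon_0(1-q)}\sum_{j\ge0}(\gamma/q)^j\le C\rho.\qquad\square$$

### B. Accuracy Analysis

**Theorem V.2.** *The loss of Algorithm 1 is at most*

$$C\Big(\frac{\sqrt{N_P}}{N\epsilon}+(N\epsilon)^{-2/(D_P+2)}\Big).$$

*If there are no minor blocks, $C$ is polynomial in $S$ and $H$.*

*Proof.* Keep the conditioning above. Let $\pi$ be the stationary policy in which blocks independently play $\sigma_B$ and free agents play their best actions. Let $\xi_s$ be the sum of the shortfalls in lines 6 and 7 at $s$. By Lemma 1 and (3), $\mathbb E\max_s\xi_s\le C\alpha$. Lemma 4 and (5) give

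$$\begin{aligned}(\mathcal T^\pi V_n)(s)&\ge c_s+U_{B_0}(y_{B_0})+\gamma P_s(y_{B_0},z)V_n+\sum_{B\text{ minor}}\big(U_B(y_B)-H\|y_B-z_B\|\big)\\&\ge\hat c_s+\max_{z'\in Z_s}\Phi_s(V_n,z')-E-\xi_s\\&\ge(\mathcal TV_n)(s)-2E-\xi_s .\end{aligned}$$

Both operators are $\gamma$-contractions, so

$$\|\tilde V-V^\pi\|_\infty\le H\|\mathcal T\tilde V-\mathcal T^\pi\tilde V\|_\infty\le H\big(2\|V_n-\tilde V\|_\infty+2E+\max_s\xi_s\big).$$

The right side has expectation at most $C\rho$.

Inaccurate tables, decoding errors in line 8 and the switch at time $T$ each add $O(H/N)$ to the loss. The uniform component in line 8 alters a step with probability at most $S/N$, and so adds at most $SH^2/N$. Finally, the only constants above that may be superpolynomial come from the nets of minor blocks. □

### C. Privacy Analysis

**Theorem V.3.** *Algorithm 1 is $\epsilon$-private.*

*Proof.* The record of lines 1 and 2 has a law that does not depend on the rewards. Each link uses fresh randomness. So, given this record, the tables in use are independent across agents, and changing $R_i$ changes only the law of agent $i$'s tables. It therefore suffices to analyze lines 3–7 for fixed tables that differ for one agent.

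At one state, line 5 costs $\sum_t1/(N\iota_t)\le\epsilon_0$. Given earlier publications, a free agent affects only line 3, a minor member only lines 4 and 7, and a major member only lines 5 and 6. Each agent thus spends at most $3\epsilon_0$ per state. The record of line 8 is independent of everything before it. By composition, the training record is $\epsilon/2$-private.

Now condition on the training record and the tables. By Lemma 3, the lists that were sent still consist of independent draws. If they were played as sent, the first $T$ transitions would form a Markov chain with kernel

$$\hat P_s=p_s\prod_B\Big((1-\tfrac1N)y_B+\tfrac1N\mathbf 1\Big)\ \ge\ N^{-S}p_s .$$

This kernel is a function of the training record.

Every trajectory that is possible under some actions has probability at least $\lambda^T$ under $\hat P$. By (4), decoding errors change its probability by at most $\epsilon\lambda^T/8$, hence by a factor within $1\pm\epsilon/8$. Later transitions are post-processing. The likelihood ratio of the whole record is therefore at most $e^{\epsilon/2}(1+\epsilon/8)/(1-\epsilon/8)\le e^\epsilon$. □

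## VI. Hard Environments

In this section the kernel does not depend on the current state. Rewards are deterministic, known to their owners, and of the form $g_i(s)+h_i(a_i)$. Up to a constant, the return is $\sum_t\gamma^t\,\mathbb EG(\mathbf a_t)$, where

$$G(\mathbf a)=\frac1N\sum_i\big(h_i(a_i)+\gamma\,\mathbb E[g_i(s')|\mathbf a]\big).$$

So the loss is at least $\max G-\mathbb EG(\mathbf a)$, where $\mathbf a$ is the first executed joint action. We may add states that are never entered.

We use the standard *rectangle property*. Suppose each entry of a transcript is produced by one party from its input, its coins and earlier entries. If the parties' inputs and coins are independent across parties, they remain so given the transcript.

### A. The Referendum Environment

Agent 1 has zero reward and chooses the next state $a_1\in\{\pm1\}$. Each of the other $N'=N-1$ agents has reward $\mathbb 1[s=b_i]$ for a private $b_i\in\{\pm1\}$.

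**Theorem VI.1.** *For this kernel, $\mathcal L(P,\epsilon)\ge c\gamma\min\{1,1/(\epsilon\sqrt N)\}$ with an absolute constant $c>0$.*

*Proof.* With $\Sigma=\sum b_i$, the loss is at least $\frac\gamma{2N}\mathbb E(|\Sigma|-a_1\Sigma)$. Let $w$ be the training record followed by $a_1$. It is $\epsilon$-private and has the rectangle property.

Under $\mathbb P_\tau$, let the $b_i$ be independent with mean $\tau$. The variables $\mu_i=\mathbb E_0[b_i|w]$ satisfy $|\mu_i|\le\tanh(\epsilon/2)\le\epsilon/2$. Under $\mathbb P_0$ they are centered and, by the rectangle property, uncorrelated. The same property shows that the likelihood ratio of $w$ under $\mathbb P_\tau$ and $\mathbb P_0$ is $\prod_i(1+\tau\mu_i)$.

Take $\tau=\min\{1,1/(\epsilon\sqrt{N'})\}$. Since $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$, the laws of $w$ satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_\tau)\le1/4$. By symmetry assume $\mathbb P_0(a_1=-1)\ge1/2$. Pinsker's inequality then gives $\mathbb P_\tau(a_1=-1)\ge0.14$.

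If $N'\tau^2\ge100$, Chebyshev's inequality gives $\mathbb P_\tau(\Sigma<N'\tau/2)\le0.04$. Hence $\mathbb E_\tau(|\Sigma|-a_1\Sigma)\ge0.1N'\tau$.

Otherwise use $\mathbb P_0$. We have $\mathbb E_0[a_1\Sigma]\le\mathbb E_0|\sum\mu_i|\le\sqrt{N'}/2$, while Hölder's inequality and $\mathbb E_0\Sigma^4\le3N'^2$ give $\mathbb E_0|\Sigma|\ge\sqrt{N'/3}$. The difference is at least $0.07\sqrt{N'}\ge0.007N'\tau$. □

### B. The Two-Sector Environment

Let $D\ge1$. The states are $0$ and the pairs $(j,b)\in[D]\times\{0,1\}$. The joint actions of two disjoint groups of agents, called sectors, determine vectors $x,y\in[0,1]^D$. The next state has law

$$P(j,1)=\frac{x_jy_j}D,\qquad P(j,0)=\frac{x_j(1-y_j)}D,\qquad P(0)=1-\sum_j\frac{x_j}D.\tag{6}$$

The sectors can simulate a trial by talking in public. The first announces $j$ with probability $x_j/D$, and otherwise $0$. If it announces $j$, the second announces a bit of mean $y_j$. So the training record of any algorithm is the transcript of a two-party protocol.

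**Lemma 5.** *Two parties hold $X,Y\subseteq[M]$, where $M\ge200$. Suppose that the transcript laws of a protocol satisfy $\mathrm{KL}(\mathbb P_{X,Y}\|\mathbb P_{\emptyset,\emptyset})\le M/25$ for all $X,Y$. Then, for some intersecting $X,Y$, the first party's private output lies in $X\cap Y$ with probability less than $3/4$.*

The proof is in Appendix X.

**Theorem VI.2.** *Let $v_1,\dots,v_M\in[\frac12,1]^D$ satisfy $\|v_m-v_{m'}\|^2\ge\Delta D$ for $m\ne m'$, and suppose that*

$$200\le M\le\min\{1/9,\ 100\gamma\Delta\}\,N\epsilon.\tag{7}$$

*Then some kernel of the form (6) has $\mathcal L(P,\epsilon)\ge M/(3200N\epsilon)$. The number of actions per agent is an absolute constant, and two suffice if $\epsilon\le1/600$.*

*Proof.* Let $k=\lfloor M/(50\epsilon)\rfloor$. Then

$$M\le100\epsilon k,\qquad k\le2\gamma\Delta N,\qquad M+k\le N/8 .$$

Use actions $\{0,\dots,A-1\}$. Assign to each $X\subseteq[M]$ a word $\mathrm{Enc}(X)$ of $k$ actions, with pairwise Hamming distances at least $k/4$. A ball of radius $k/4$ has at most $2^kA^{k/4}$ words, so a greedy choice works for an absolute constant $A$. For $A=2$ the ball has relative size at most $e^{-k/8}$, which suffices when $\epsilon\le1/600$.

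*Agents.* Put

$$\omega_m=\frac{\gamma N}2\Big(\frac{\|v_m\|^2}D-\frac14\Big)\in[0,3N/8].$$

Each agent has a cost $\ell_i(a_i)\in[0,1]$. Each sector consists of at most $N/2$ agents, of three kinds:

- $\lfloor3N/8\rfloor$ *workers*, who pay 1 for a nonzero action;
- $M$ *pointers*, of whom the $m$th pays $\omega_m-\lfloor\omega_m\rfloor$ for a nonzero action;
- $k$ *voters*, who pay 1 for departing from a privately preferred action.

All other costs are zero. The voters' preferences spell $\mathrm{Enc}(X)$ in the first sector and $\mathrm{Enc}(Y)$ in the second. Any remaining agents have no influence and are simulated by the first sector. The rewards are

$$r_i(s,a_i)=\tfrac12\mathbb 1[s\in[D]\times\{1\}]+\tfrac12(1-\ell_i(a_i)).$$

*Kernel.* A sector's joint action has *label* $m$ if the following hold:

- pointer $m$ is its only pointer with a nonzero action;
- exactly $\lfloor\omega_m\rfloor$ of its workers take nonzero actions;
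- its voters play $\mathrm{Enc}(X')$ for some set $X'$ containing $m$.

The sector's vector is then $v_m$. An action without a label has vector $0$. This kernel does not depend on $X$ or $Y$.

*Payoff.* We have $2G-1=\gamma\langle x,y\rangle/D-\frac1N\sum_i\ell_i(a_i)$. This is at most zero if either sector has no label. With labels $m,m'$ and $h$ voters departing from their preferences,

$$2G-1=\frac\gamma4-\frac\gamma{2D}\|v_m-v_{m'}\|^2-\frac hN .$$

If $X\cap Y\ne\emptyset$, the maximum is $\gamma/4$. Suppose that the first sector does not play a label in $X\cap Y$. Then a label is missing, or the labels differ, or some sector plays a codeword other than its preferred one. So $2G$ falls short of its maximum by at least

$$\min\{\gamma/4,\ \gamma\Delta/2,\ k/(4N)\}=k/(4N),$$

where we used $\Delta\le1/4$ and $k\le2\gamma\Delta N$.

*Information.* Changing $(X,Y)$ changes the rewards of at most $2k$ agents. Group privacy gives $\mathrm{KL}(\mathbb P_{X,Y}\|\mathbb P_{\emptyset,\emptyset})\le2k\epsilon\le M/25$. Apply Lemma 5 to the training record, taking the first sector's first executed label as its output. For some intersecting pair, the loss is at least $\frac14\cdot\frac k{8N}\ge M/(3200N\epsilon)$. □

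### C. The Parity and Pairing Environments

**Theorem VI.3.** *Let $N\ge8$ be even. Under either of the following requirements, some kernel with two states and two actions per agent forces loss at least $\gamma/16$.*

1) *The training record remains $\epsilon$-private when the actions in all trials are added to it. This covers every private algorithm that uses messages alone, even with $P$ known.*
2) *Each agent's first executed action is $\epsilon$-private in the rewards of every other agent. Here a trusted coordinator is allowed.*

*Proof.* States and actions are bits, and the private bits $b_i$ are independent and uniform. Given an $\epsilon$-private observation, either value of $b_i$ has probability at most $e/(1+e)<3/4$.

1) Let $s'=1$ exactly when $\sum a_i$ is even, and let $r_i=\frac s2+\frac\gamma2\mathbb 1[a_i=b_i]$. Then

$$\frac2\gamma G=\mathbb 1\Big[\sum_ia_i\text{ even}\Big]+\frac1N\sum_i\mathbb 1[a_i=b_i],$$

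whose maximum is at least $2-1/N$. Given the enlarged record, the pairs $(b_i,a_i)$ are independent by the rectangle property. Let $\delta_i$ be the conditional probability of the less likely value of $a_i$. Then $a_i=b_i$ has conditional probability at most $3/4+\delta_i$, and odd parity has conditional probability at least $\max_i\delta_i$. Hence $\frac2\gamma\mathbb EG\le7/4$.

2) Let $s'=1$ exactly when $a_{2j-1}=a_{2j}$ for all $j$. Odd agents have the rewards above, and even agents have reward $s/2$. The maximum of $\frac2\gamma G$ is $3/2$, and for every joint action

$$\frac2\gamma G\le1+\frac1N\sum_j\mathbb 1[a_{2j}=b_{2j-1}].$$

The right side has expectation at most $11/8$. □

## VII. Results

### A. The Minimax Rate

**Theorem VII.1 (Price of privacy).** *For all $N,S\ge2$ and $0<\epsilon\le1$, with constants depending only on $S$ and $\gamma$,*

$$\mathcal L^*(N,S,\epsilon)=\Theta\Big(\min\Big\{1,\ \frac1{\epsilon\sqrt N}+(N\epsilon)^{-2/(D+2)}\Big\}\Big).$$

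*Proof.* Uniform play is private and loses at most $H$. For $N\epsilon\ge1$, the other upper bound follows from Theorems V.2 and V.3, since $N_P\le N$ and $D_P\le D$.

Theorem VI.1 gives the first term of the lower bound, which dominates if $D=0$. For $D\ge1$, let

$$M=\big\lfloor(\gamma N\epsilon/(9D))^{D/(D+2)}\big\rfloor.$$

If $M<200$, then $\epsilon\sqrt N\le N\epsilon\le C$, and Theorem VI.1 already gives a constant lower bound. Otherwise take $M$ points of a grid in $[\frac12,1]^D$ with spacing $1/(2\lceil M^{1/D}\rceil)$. We may use $\Delta=1/(16DM^{2/D})$, and (7) holds. Theorem VI.2 gives the second term. □

For fixed $\epsilon$, the rates are as follows.

| States $S$ | 2–6 | 7–8 | 9–10 | 11–12 | large |
|---|---|---|---|---|---|
| Minimax loss | $N^{-1/2}$ | $N^{-2/5}$ | $N^{-1/3}$ | $N^{-2/7}$ | about $N^{-4/S}$ |

### B. Secure Links, Generic Kernels and Unknown Kernels

**Corollary VII.2.** *If $1800/\gamma\le N\epsilon\le e^{D/8}$, then $\mathcal L^*(N,S,\epsilon)\ge\gamma/30000$. If the agents also have secure links, every kernel admits loss at most $\mathrm{poly}(S,H)/(N\epsilon)$.*

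*Proof.* A greedy code in $\{\frac12,1\}^D$ with Hamming distance $D/4$ has at least $e^{D/8}$ points. Apply Theorem VI.2 with $\Delta=1/16$ and $M=\lfloor\gamma N\epsilon/9\rfloor$. With secure links, treat all agents as one major block and use these links in place of Lemma 3. The proofs in Section V apply unchanged. □

**Corollary VII.3.** *If every agent has at least two actions, then $\mathcal L(P,\epsilon)\le\mathrm{poly}(S,H)/(N\epsilon)$ for Lebesgue-almost every kernel, without secure links.*

*Proof.* A nontrivial factorization (1) forces a $2\times2$ determinant of transition probabilities to vanish. Outside this null set, $N_P=D_P=0$. □

**Corollary VII.4.** *Fix the state and action sets and any $\delta>0$. One algorithm, which is not given $P$, is $(\epsilon,\delta)$-private for every kernel and satisfies the upper bound of Theorem VII.1. The bound does not depend on $\delta$.*

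The proof is in Appendix XI.

## VIII. Conclusion

We have determined the minimax cost of hiding personalized rewards from an observer of all messages and states. The joint optimum can be approached in every environment. The worst-case rate is governed by the agents who have no influence and by the dimension of the second-largest block of those who do.

Three questions remain open. The first is the best rate under a bound on training time. The second is the long-run average reward, since our agents sustain near-optimal play for an arbitrary but prescribed number of steps. The third is which kernels also allow privacy from teammates. Our leaders see their members' tables, and Theorem VI.3 shows that some disclosure to teammates is unavoidable in general.

## IX. Proof of Lemma 3

We use the following result of Csiszár and Narayan [14, Theorem 1]. Suppose that terminals $i\in B$ observe their components of independent copies of a finite random vector $(X_i)_{i\in B}$. Suppose that there are rates $\varrho_i$ with $\sum_i\varrho_i<\mathrm{Ent}(X_B)$ and

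$$\sum_{i\in U}\varrho_i\ge\mathrm{Ent}(X_U|X_{B\setminus U})\qquad\text{for all }\emptyset\ne U\subsetneq B.\tag{8}$$

Then, by public discussion $F$, the terminals can agree on a key at a positive rate. Both the disagreement probability and $\ln|\text{key set}|-\mathrm{Ent}(\text{key}|F)$ tend to zero.

*The source.* Let all agents play uniformly in repeated trials at $s$. Given the next states, the joint actions of $B$ in different trials are independent. In a trial ending at $s'$, their law is proportional to $f_B(\cdot)(s')$. Form a sample by taking one unused trial for each $s'$ in the support of $p_s$, and let $X_i$ list agent $i$'s actions in these trials. Successive samples are i.i.d. and independent of the observed states.

For every $U$ in (8), we have $I(X_U;X_{B\setminus U})>0$. Otherwise every $f_B(\cdot)(s')$ would factor across $U$ and $B\setminus U$, and the partition in (1) could be refined.

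Let $\varrho_i$ be the average, over all orderings of $B$, of the entropy of $X_i$ given its predecessors. These rates sum to $\mathrm{Ent}(X_B)$. Every ordering satisfies (8), and an ordering that puts $U$ first satisfies it strictly. So all constraints hold strictly for the average, and the rates can be lowered slightly. The theorem therefore applies.

*Exact secrecy.* Identify the message set with $\mathbb Z_\Lambda$. Reduce the sender's and receiver's keys modulo $\Lambda$, obtaining $\kappa$ and $\kappa'$. Call $F$ *good* if, given $F$, the pair $(\kappa,\kappa')$ is within total variation $\beta/(2\Lambda)$ of two equal uniform elements. By Pinsker's inequality, $F$ is good with positive probability once there are enough samples. For good $F$ and every $u$,

$$\nu_F(u):=\mathbb P(\kappa=u|F)\ge\frac1{2\Lambda},\qquad\mathbb P(\kappa'\ne\kappa\,|\,F,\kappa=u)\le\beta .$$

If $F$ is good, the sender publicly accepts with probability $\min_u\nu_F(u)/\nu_F(\kappa)$. The agents repeat with fresh samples until an acceptance occurs. Given the record, the accepted $\kappa$ is exactly uniform.

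The sender publishes the message plus $\kappa$, and the receiver subtracts $\kappa'$. The published value is uniform whatever the message. Conditioning on it and on the message only fixes $\kappa$, so the error probability is at most $\beta$. □

## X. Proof of Lemma 5

We adapt the argument of [19]. Suppose that the output lies in $X\cap Y$ with probability at least $3/4$ whenever the sets intersect. Extend the transcript by the output $m$ and the bits $\mathbb 1[m\in X]$ and $\mathbb 1[m\in Y]$, or by a failure symbol if there is no output. Call the result $\Pi$.

Independently for each $m$, let $J_m$ select one of the two parties uniformly. That party's $m$th bit is uniform, and the other's is zero. By the hypothesis,

$$I(X,Y;\Pi|J)\le M/25+\ln(4M+1).\tag{9}$$

The coordinates are independent given $J$, so the left side is at least $\sum_mI(X_m,Y_m;\Pi|J)$.

Fix $m$ and all $J_{m'}$ with $m'\ne m$. The other coordinates then act as private coins and contain no intersection. Let $\pi_{ab}$ be the density of $\Pi$ when $(X_m,Y_m)=(a,b)$. The rectangle property gives $\pi_{00}\pi_{11}=\pi_{01}\pi_{10}$.

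Write $\mathsf h^2(\pi,\pi')=1-\int\sqrt{\pi\pi'}$. The event that both appended bits equal one has probability zero under $\pi_{00}$ and at least $3/4$ under $\pi_{11}$. Hence

$$\mathsf h^2(\pi_{01},\pi_{10})=\mathsf h^2(\pi_{00},\pi_{11})\ge\tfrac12 .$$

If a fair bit selects one of two laws, its information with the sample is at least $\ln2$ times their $\mathsf h^2$ distance [19]. Averaging over $J_m$ and using the triangle inequality for $\mathsf h$, coordinate $m$ contributes at least

$$\frac{\ln2}2\big(\mathsf h^2(\pi_{00},\pi_{10})+\mathsf h^2(\pi_{00},\pi_{01})\big)\ge\frac{\ln2}4\,\mathsf h^2(\pi_{01},\pi_{10})\ge\frac{\ln2}8 .$$

For $M\ge200$ we have $M\ln2/8>M/25+\ln(4M+1)$, which contradicts (9). □

## XI. Proof of Corollary VII.4

We may assume $N\epsilon\ge1$ and $\delta\le1/N$. Measure the distance between kernels by the largest total variation distance between corresponding rows.

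For each $P$, the number of trials in Algorithm 1 is almost surely finite, with a law that does not depend on the rewards. Choose $n_P$ so that it is exceeded with probability at most $\delta/12$. Modify the algorithm to switch to uniform play if it would exceed $n_P$ trials or observes an event that is impossible under $P$.

Put $\eta_P=\delta/(12(n_P+T))$. Suppose that the true kernel is within $\eta_P$ of $P$. Up to execution time $T$, the modified run can then be coupled with Algorithm 1 under $P$, except with probability $\delta/6$.

The set of kernels is compact, so finitely many open balls with centers $P$ and radii $\eta_P/2$ cover it. Using a fixed public schedule of trials, estimate the true kernel to within the smallest of these radii, with failure probability at most $\delta/12$. Run the modified algorithm for the center of a ball containing the estimate. This choice does not depend on the rewards.

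For every reward profile, the record up to time $T$ is within total variation $\delta/4$ of the record of one fixed $\epsilon$-private mechanism. Later states are post-processing. Since $(1+e^\epsilon)\delta/4\le\delta$, the algorithm is $(\epsilon,\delta)$-private. The coupling, the change of kernel and the steps after time $T$ add $O(H^2\delta+H/N)=O(H^2/N)$ to the loss. □
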